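# The Guaranteed Gain from Excluding Instruments in Causal Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confounder selection tries to discard instruments, which inflate the variance of a treatment effect estimator, while keeping weak confounders, which resemble them. We ask how much of the inflation can be removed with a guarantee when at least $k$ of $r$ treatment predictors are known to be instruments, but not which. Let $G$ be the minimax proportional reduction in mean squared error relative to full adjustment in the normal linear model, and let $m=\lfloor r/k\rfloor\to\infty$. For every design, $m^2G/\log m$ lies asymptotically between $2\rho^2$ and $2$, where $\rho$ is the smallest partial correlation between treatment and a covariate. For orthogonal covariates of equal strength we find the exact constant, outside a critical window for $k$. It is not monotone in $k$. It equals $2$ for small $k$, falls to $2\rho^2$ when $k$ passes $(\log m)^{1/2}$, and returns to $2$ when $k$ is a sufficiently large power of $m$.

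## 1. Introduction

An analyst who estimates a treatment effect from observational data must decide what to do with each covariate that predicts treatment. If it also affects the outcome it is a confounder, and leaving it out causes bias. Otherwise it is an instrument, and adjusting for it only adds variance (Brookhart et al., 2006). Ertefaie, Asgharian & Stephens (2015) penalize the outcome and treatment models simultaneously in order to discard instruments while keeping *weak confounders*. Their example of a weak confounder has a fixed treatment coefficient and an outcome coefficient of order $n^{-1/2}$. The outcome-adaptive lasso (Shortreed & Ertefaie, 2017) also aims to discard instruments.

The oracle properties of such methods are pointwise (Leeb & Pötscher, 2008). With no restriction on the coefficients, adjustment for all covariates is minimax. An analyst who selects variables, however, presumably believes that some of them really are instruments. It is natural to ask what this belief is worth when the other covariates may be weak confounders.

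Several neighbouring problems have been studied. Armstrong, Kline & Sun (2023) compute optimal compromises between an unbiased estimator and one possibly biased estimator. For a fixed number of possibly biased sources, Chakraborty & Maity (2026) find the cost of adaptation up to constants. Kotekal & Gao (2024) obtain minimax rates for a normal mean when a minority of the observations have shifted means. Combining a few trusted observations with mostly unreliable ones is the semi-verified model of Charikar, Steinhardt & Valiant (2017). Lower bounds on the number of valid instruments are used for identification by Kang et al. (2016) and by Sun, Liu & Tchetgen Tchetgen (2023), who form products of instruments.

Results up to constants do not answer our question. Once confounders may be as numerous as instruments, the minimax risk is within a constant factor of the risk of full adjustment, and the quantity of interest is the difference between the two. The closest results on that scale concern a normal mean in a *known* set. Bickel (1981) showed that the gain is asymptotically $4\pi^2/L^2$ for an interval of length $L$. An inequality of Barletta & Dytso (2026) implies a gain of at least $\log m/(\pi^2m^2)$ for a set of $m$ points. In confounder selection the possible values of the effect are themselves estimated, with errors that may far exceed their spacing, so these results give no guarantee.

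This paper determines the gain when the possible values are estimated. We give bounds for every design, show that both are attained asymptotically, and locate a transition at which the estimation error begins to matter. A consequence is that, at a fixed proportion of instruments, adding covariates can increase the oracle's gain while decreasing the gain that any estimator can guarantee.

## 2. Preliminaries & Notation

### 2.1 The guaranteed gain

We use the outcome model of Ertefaie et al. (2015),
$$Y=\theta D+X\alpha_y+\epsilon,\qquad \epsilon\sim N(0,I_{n\times n}),\tag{1}$$
conditionally on the treatment vector $D$ and the $n\times r$ matrix $X$. The matrix $(D,X)$ has full column rank. Variables that will be kept in any case, such as an intercept or known outcome predictors, are projected out beforehand. The columns of $X$ predict treatment, in the sense that no component of $\gamma=(X^\top X)^{-1}X^\top D$ is zero. Column $j$ is an instrument if $\alpha_{jy}=0$.

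The least squares estimator $\widetilde\theta$ from the full model has variance $v=\|D-X\gamma\|^{-2}$. For $1\le k\le r$, let $\Theta_k$ be the set of parameters with at least $k$ instruments. Define
$$G=1-\frac1v\inf_{\widehat\theta}\sup_{\Theta_k}E(\widehat\theta-\theta)^2,\qquad m=\lfloor r/k\rfloor .$$
We call $G$ the *guaranteed gain*.

**Remark 1:** The infimum is over all functions of $(Y,D,X)$. Upper bounds on $G$ therefore apply to simultaneous penalization with any tuning, followed by any propensity score adjustment.

### 2.2 Reduction to ratio estimators

Put
$$Z=\frac{\widetilde\theta}{\sqrt v},\qquad W_j=\frac{\{(X^\top X)^{-1}X^\top Y\}_j}{\gamma_j\sqrt v},\qquad \mu_j=\frac{\theta+\alpha_{jy}/\gamma_j}{\sqrt v}.$$
The pair $(Z,W)$ is sufficient. Its two parts are independent because $D-X\gamma$ is orthogonal to $X$. Measuring $\theta$ in units of $\sqrt v$ from now on, we have
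$$Z\sim N(\theta,1),\qquad W\sim N_r(\mu,\Sigma),\qquad \#\{j:\mu_j=\theta\}\ge k.\tag{2}$$
The matrix $\Sigma$ is known and positive definite. Its diagonal entries are $\sigma_j^2=\rho_j^{-2}-1$, where $\rho_j$ is the absolute sample partial correlation of $D$ and $X_j$ given the other covariates. Write $\rho=\min_j\rho_j$ and $\sigma^2=\rho^{-2}-1$.

**Remark 2:** If the columns of $X$ are orthogonal and every $\rho_j$ equals $\rho$, the $W_j$ are independent with variance $\sigma^2$. An oracle that removes $k$ instruments then gains $k/(k+\sigma^2)$. Such designs exist for any nonzero binary $D$ when $n>r$, since only the Gram matrix of $(D,X)$ matters.

Section 3 states the results and Section 4 discusses their scope. The Appendix contains the proofs.

## 3. Instruments and Treatment Effect Estimation

### 3.1 A finite sample bound

Let $I_m$ be the infimum of the Fisher information $\int (f')^2/f$ over mixtures $f$ of at most $m$ normal densities with unit variance.

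**Proposition 1.** (a) *For every design, $G\le I_m$.* (b) *For fixed $m$, $G\to I_m$ if $\sigma^2\log(2k)\to0$.*

We have $I_1=1$, and numerical integration gives $I_2\approx0.52$. The main simulation design of Ertefaie et al. (2015) has six treatment predictors, of which four are instruments. An analyst who could vouch for only three could not guarantee to remove more than about 52% of the variance, however strong the instruments were. The parameters that force this have $\alpha_{jy}$ of order $\gamma_j\sqrt v$, so they are weak confounders.

### 3.2 Main Theorem

**Theorem 1.** *Suppose that the covariates are orthogonal and that $\rho_j=\rho$ for all $j$. Fix $\delta>0$ and let $m\to\infty$.*

(a) *If $\rho\in(0,1)$ is fixed and $k\le(\log m)^{1/2-\delta}$, then*
$$G\sim\frac{2\log m}{m^2}.$$

(b) *If $\rho\in(0,1)$ is fixed and $k\ge(\log m)^{1/2+\delta}$, then*
$$G\sim\frac{\min\{2\log m,\ \rho^2\log(km^2)\}}{m^2}.\tag{3}$$

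(c) *Formula (3) also holds when $\rho$ varies with $m$, provided that $k/\log m\to\infty$ and $\log(k/\rho)=O(\log m)$.*

With $\rho$ fixed, the covariates together explain nearly all of the variation in treatment. Part (c) includes $\rho^2\asymp1/r$, where they explain a fraction bounded away from one.

### 3.3 The role of $k$

For fixed $\rho$, Theorem 1 gives the following limits.

| Number of instruments | Limit of $m^2G/\log m$ |
|---|---|
| $k\le(\log m)^{1/2-\delta}$ | $2$ |
| $(\log m)^{1/2+\delta}\le k\le m^{o(1)}$ | $2\rho^2$ |
| $k=m^{a+o(1)}$, $a>0$ | $\min\{2,(2+a)\rho^2\}$ |

Here is an informal account of the proof. An unfavourable configuration places the $\mu_j$ on a grid of spacing $h$, about $k$ to a site, with $\theta$ at one of the $m$ sites. If the grid structure cannot be exploited, the gain is Bickel's $4\pi^2/(mh)^2$. The noise in $Z$ ensures this when $(2\pi/h)^2>2\log m$.

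The noise in $W$ can hide a coarser grid if the numbers at the sites fluctuate as in a random sample. Such fluctuation conflicts with the requirement that the site $\theta$ always holds $k$ values. For $k$ below $(\log m)^{1/2}$, products over many covariates expose the conflict. Above that level it can be repaired with negligible effect on the distribution of the data. For very large $k$, averaging reveals the grid again.

### 3.4 Non-orthogonal Covariates

**Theorem 2.** *There is a sequence $e_m\to0$ such that, for every design and every $k$,*
$$(2-e_m)\,\rho^2\,\frac{\log m}{m^2}\le G\le(2+e_m)\frac{\log m}{m^2}\qquad(m\ge2).$$

By Theorem 1, neither constant can be improved for any $\rho\in(0,1)$.

## 4. Discussion

When a small proportion $p=k/r$ of the treatment predictors are known to be instruments, at most about $2p^2\log(1/p)$ of the variance can be removed with a guarantee. The oracle may remove nearly all of it. Larger guaranteed savings require further assumptions, such as the absence of weak confounders.

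The results assume normal errors with known variance and $r<n$. The estimators that attain the bounds come from a minimax argument. They are not explicit and need not be selection rules. The error terms in the proofs decay slowly, so the limits should not be used as approximations for small $m$. In the window $k=(\log m)^{1/2+o(1)}$ we have only the bounds of Theorem 2.

## Appendix

We work in model (2). Write $\ell=\log m$, let $\phi_s$ be the $N(0,s^2)$ density, and let $\xi$ denote a standard normal variable. Except in Proposition 1, limits are along an arbitrary sequence with $m\to\infty$, and inequalities are asserted for large $m$. Positive constants $C,c$ do not depend on $m$. The number $\varepsilon\in(0,1/4)$ is fixed, and is sent to zero at the end of each proof. For each parameter in $\Theta_k$ we fix a set $\mathcal I$ of $k$ instruments.

### Appendix 1. Auxiliary results and proof of Proposition 1

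For a prior $\Pi$, let $f$ be the marginal density of $(Z,W)$ and put $I(\Pi)=E\{\partial_z\log f(Z,W)\}^2$. Since $\partial_z\log f=E(\theta-Z\mid Z,W)$, the Bayes risk is $1-I(\Pi)$ (Brown, 1971).

**Lemma 1.** *$G$ is the infimum of $I(\Pi)$ over finitely supported priors on $\Theta_k$.*

*Proof.* No Bayes risk exceeds the minimax risk. Conversely, let $R$ exceed the supremum of these Bayes risks. On any finite subset of $\Theta_k$, separation of convex sets gives an estimator with risk at most $R$.

Fix one distribution $P_0$ in the model. The estimators with risk at most $R$ at a given parameter form a convex subset of $L^2(P_0)$. It is closed by Fatou's lemma, because all the distributions are equivalent. The set belonging to $P_0$ is bounded, so by weak compactness all the sets have a common element. ∎

*Proof of Proposition 1.* (a) Fix $m$ numbers, assign each to $k$ coordinates of $\mu$, and hold $\mu$ fixed. Give $\theta$ any prior on these numbers. Then $W$ is independent of $Z$, and $I(\Pi)$ is the Fisher information of an arbitrary $m$-component mixture.

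(b) Take any finitely supported prior. Let $\theta'$ be the nearest to $\theta$ of the order statistics $W_{(k)},W_{(2k)},\ldots,W_{(mk)}$. Any $k$ consecutive ranks include a multiple of $k$, so
$$E|\theta'-\theta|\le E\max_{j\in\mathcal I}|W_j-\theta|\le\sigma\{2\log(2k)\}^{1/2}.$$
Let $g(\cdot,W)$ be the score of $\theta'+\xi$ given $W$, truncated at $\pm b$ with $b\ge1$. Put
$$\Gamma(x)=-E_\xi\{2\xi g(x+\xi,W)+g(x+\xi,W)^2\}.$$
Given $W$, the variable $\theta'$ takes at most $m$ values. The untruncated score is a conditional mean of $-\xi$, so Jensen's inequality gives $E\Gamma(\theta')\ge I_m-E(|\xi|-b)_+^2$. Differentiating the normal density shows that $|\Gamma'|\le3b^2$. The estimator $Z+g(Z,W)$ has Bayes risk $1-E\Gamma(\theta)$, whence
$$I(\Pi)\ge I_m-E(|\xi|-b)_+^2-3b^2\sigma\{2\log(2k)\}^{1/2}.$$
Apply Lemma 1 and let $b\to\infty$ slowly. ∎

Write $d_H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. A smooth family with Fisher information at most $J$ satisfies $d_H^2(q_x,q_{x'})\le J(x-x')^2/4$.

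**Lemma 2.** *Let $\mathcal Y$ have conditional density $q_\Xi$ given $\Xi$, let $\Xi'$ be an independent copy of $\Xi$, and let $|g|\le1$. Then*
$$\|E\{g(\Xi)\mid\mathcal Y\}-Eg(\Xi)\|_2^2\le4E\,d_H^2(q_\Xi,q_{\Xi'}).$$

*Proof.* With $q=Eq_\Xi$, the difference equals $E\{g(\Xi)(q_\Xi-q_{\Xi'})\}/q$. Use the Cauchy–Schwarz inequality and $E(\sqrt{q_\Xi}+\sqrt{q_{\Xi'}})^2\le4q$. ∎

The lower bounds on $G$ use the familiar device of splitting a normal observation by adding and subtracting noise; see Rasines & Young (2023). Given a prior with $I=I(\Pi)$, define
$$U=Z+s\eta+V,\qquad W'=W+t\eta',\qquad W''=W-\eta'/t.\tag{4}$$
Here $\eta\sim N(0,1)$, $\eta'\sim N_r(0,\Sigma)$, and $V$ is uniform on $[-T/2,T/2]$, with $V=0$ if $T=0$. These are independent of each other and of everything else. Given the parameter, $W'$ and $W''$ are independent, with covariances $(1+t^2)\Sigma$ and $(1+t^{-2})\Sigma$.

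**Lemma 3.** *If sets $\mathcal E(W'')$ have Lebesgue measure at most $L$ and $\Pr\{U\in\mathcal E(W'')\}\to1$, then $\liminf IL^2\ge4\pi^2$.*

*Proof.* Adding independent noise cannot increase information. Hence the expected Fisher information of the density of $U$ given $W''$ is at most $I$.

Suppose that a density $g^2$ gives mass at least $1-a$ to a set of measure $L$, with $a$ small. Put $y^2=\sqrt a/L$. Then $\{g>y\}$ has measure at most $L(1+\sqrt a)$, and $\|(g-y)_+\|_2\ge\sqrt{1-a}-a^{1/4}$. Wirtinger's inequality on each component of $\{g>y\}$ gives
$$4\|g'\|_2^2\ge\frac{4\pi^2(\sqrt{1-a}-a^{1/4})^2}{L^2(1+\sqrt a)^2}.$$
By Markov's inequality, this applies to the conditional density with probability tending to one, for some $a\to0$. ∎

Write $\operatorname{cov}(A,B)=E(AB)-EA\,EB$, without complex conjugation.

**Lemma 4.** *Let $\psi$ be a function of $(U,W',W'')$, and let $|g|\le1$. Then*
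$$|\operatorname{cov}\{\psi,g(\eta,V)\}|\le2(s+T)\sqrt I\,\|\psi\|_2,\tag{5}$$
$$|\operatorname{cov}\{\psi,e^{i\omega(\theta-U)}\}|\le2(s+T)\sqrt I\,e^{\omega^2(1+s^{-2})/2}\|\psi\|_2.\tag{6}$$

*Proof.* Given $(\eta,V)$, the density of $(U,W)$ is $f$ shifted by $s\eta+V$ in its first argument. Lemma 2 bounds $\|E(g\mid U,W)-Eg\|_2^2$ by $2I\operatorname{var}(s\eta+V)$. Since $\eta'$ is independent, (5) follows.

Next, $Z-\theta-\eta/s$ is $N(0,1+s^{-2})$ and is independent of $(\theta,U,W',W'')$. The covariance in (6) therefore equals
$$e^{\omega^2(1+s^{-2})/2}\operatorname{cov}\{\psi,e^{i\omega(Z-\eta/s-U)}\}.$$
As $Z-\eta/s-U$ is a function of $(\eta,V)$, inequality (5) applies. ∎

### Appendix 2. Lower bounds in Theorem 1(b), (c) and Theorem 2

Let $\Lambda$ be the numerator in (3) for Theorem 1, and let $\Lambda=2\rho^2\ell$ for Theorem 2. In all cases $\Lambda\asymp\rho^2\ell$. By Lemma 1 it suffices to show that priors with $I\le\Lambda/m^2$ satisfy $I\ge\{1-o(1)\}\Lambda/m^2$. As in Barletta & Dytso (2026), we combine a Fejér kernel with a bound on characteristic functions. Here the kernel must also be localized and estimated.

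In (4) take $T=0$, $s=\ell^5/\rho$ and $t=1/\ell$. Put $S^2=1+s^2$, $\Omega^2=(1-\varepsilon)\Lambda$ and $h=2\pi/\Omega$. The kernel
$$K(x)=\left\{\frac{\sin(\Omega x/2)}{\Omega x/2}\right\}^2$$
is the characteristic function of a probability distribution on $[-\Omega,\Omega]$, and $\int K=h$. Let $q=K*\phi_S$ and $\mathcal S(u)=\{j:|W_j''-u|\le2\ell S\}$. Define
$$\mathcal E=\Big\{u:\ \sum_jq(u-W_j'')>(1-\varepsilon)k\ \text{ or }\ |\mathcal S(u)|>\ell^7k\Big\}.$$
By Markov's inequality, its measure is at most
$$\frac rk\left(\frac h{1-\varepsilon}+\frac{4S}{\ell^6}\right)=\{1+o(1)\}\frac{mh}{1-\varepsilon}.\tag{7}$$

Let $A=\{U\notin\mathcal E\}$, $\mathcal S=\mathcal S(U)$ and $F(x)=1_Ak^{-1}\sum_{j\in\mathcal S}K(x-\mu_j)$. Each instrument belongs to $\mathcal S$ with probability tending uniformly to one. Since $K\ge0$ and $K(0)=1$,
$$EF(\theta)\ge\Pr(A)-o(1).\tag{8}$$

For $|\omega|\le\Omega$, put
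$$\psi_\omega=\frac{1_A}k\sum_{j\in\mathcal S}\exp\{i\omega(U-W_j')+\omega^2(1+t^2)\sigma_j^2/2\}.$$
Given $(\theta,\mu,U,W'')$, this is unbiased for $1_Ak^{-1}\sum_{j\in\mathcal S}e^{i\omega(U-\mu_j)}$. We always have $\|\psi_\omega\|_2\le2\ell^7e^{\Omega^2\sigma^2/2}$. For orthogonal covariates the summands are conditionally independent, so
$$\|\psi_\omega\|_2\le2\ell^7(1+k^{-1/2}e^{\Omega^2\sigma^2/2}).$$
Recall that $1+\sigma^2=\rho^{-2}$. For either choice of $\Lambda$, the right side of (6) is thus at most $C\ell^{13}m^{-\varepsilon}$. Integrating over $\omega$, and using $\theta-U\sim N(0,S^2)$, gives
$$EF(\theta)=E\Big\{\frac{1_A}k\sum_{j\in\mathcal S}q(U-\mu_j)\Big\}+o(1).\tag{9}$$

If $|y|\le S/\ell^2$ and $|x|\le\ell S$, then $\phi_S(x)\le e^{2/\ell}\phi_S(x+y)$. Since $K\le1$, it follows that $q(x)\le e^{2/\ell}q(x+y)+e^{-\ell^2/2}$ for all $x$. Also $\Pr(|W_j''-\mu_j|>S/\ell^2)\le e^{-\ell^2/2}$. By the definition of $A$, (9) is at most
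$$e^{2/\ell}(1-\varepsilon)\Pr(A)+2(r/k)e^{-\ell^2/2}+o(1).$$
Comparison with (8) shows that $\Pr(A)\to0$. Lemma 3 and (7) now give $I\ge\{(1-\varepsilon)^3-o(1)\}\Lambda/m^2$. ∎

### Appendix 3. Lower bound in Theorem 1(a)

The factor $e^{\Omega^2\sigma^2/2}$ above is the cost of estimating a rapidly oscillating function of one $\mu_j$. We avoid it by using polynomials that have bounded degree in each variable. Let $y,\zeta$ range over the unit circle, and let $P_z(\zeta)=(1-|z|^2)/|\zeta-z|^2$ be the Poisson kernel. Means on the circle refer to the uniform distribution.

We use Selberg's minorant (Montgomery, 1994, Ch. 1). For any arc and any $N$, there is a real trigonometric polynomial of degree at most $N$ that lies below the indicator of the arc and whose mean is smaller by $1/(N+1)$. It depends continuously on the endpoints of the arc.

**Lemma 5.** *There is an integer $d=d(\varepsilon)$ such that, for large $N$ and $|z|=1-4/(\varepsilon N)$, there are real functions $R_z(y,\zeta)$ and $a_z(y)$ with the following properties.*

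(i) *$|\zeta-z|^{2d}R_z(y,\zeta)$ is a trigonometric polynomial of degree at most $N$ in $y$ and at most $d$ in $\zeta$.*

(ii) *$0\le R_z(y,\zeta)\le P_z(\zeta)\le N$, and the mean of $R_z$ over $y$ is $P_z(\zeta)/N$.*

(iii) *$a_z$ is a trigonometric polynomial of degree at most $N$ with mean at least $1-\varepsilon$. Moreover $a_z(y)\le R_z(y,y)$ and $|a_z|\le6N$.*

*Proof.* By rotation we may take $z>0$. Let $K_N(y)=|N^{-1}\sum_{l=0}^{N-1}y^l|^2$, which lies in $[0,1]$ and has mean $1/N$. Let $\chi$ have density $dK_d$ on the circle. Put
$$b(\zeta)=\frac{\zeta-z}{1-z\zeta},\qquad \zeta'=b^{-1}\{\chi b(\zeta)\},\qquad R_z(y,\zeta)=P_z(\zeta)\,EK_N(y/\zeta').$$
Since $P_z\le\varepsilon N/2$, (ii) holds. The density of $b(\zeta')$ at $u$ is $dK_d\{u/b(\zeta)\}$. Hence the expectation is a linear combination of the $b(\zeta)^l$ with $|l|<d$. The functions $|\zeta-z|^2$ and $|\zeta-z|^2b(\zeta)^{\pm1}$ have degree one, and $|\zeta-z|^2P_z(\zeta)$ is constant. This proves (i).

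Let $\Delta=|\zeta-\zeta'|$. Because $|\zeta-z|\ge1/N$,
$$|1-\chi|=\frac{(1-z^2)\Delta}{|\zeta-z||\zeta'-z|}\ge\frac{P_z(\zeta)\Delta}{1+N\Delta}.$$
Consequently
$$1-K_N(\zeta/\zeta')\le\min(1,N\Delta)\le\frac{2N|1-\chi|}{P_z(\zeta)}.$$
As $E|1-\chi|^2=2/d$, we obtain $R_z(\zeta,\zeta)\ge\{P_z(\zeta)-3N/\sqrt d\}_+$.

For $|u|\le\pi$ we have $P_z(e^{iu})\le4\pi^2/(\varepsilon Nu^2)$. The positive part therefore has mean at least $1-8\varepsilon^{-1/2}d^{-1/4}$, which exceeds $1-\varepsilon/2$ for large $d$. Its superlevel sets are arcs and its height is at most $\varepsilon N/2$. Define $a_z$ by integrating their Selberg minorants over the level. This lowers the mean by at most $\varepsilon/2$.

Finally, $a_z\le P_z$ and $a_z$ has positive mean, so $|a_z|$ has mean at most $2$. Its Fourier coefficients are thus at most $2$ in modulus, and $|a_z|\le6N$. ∎

*Proof of the lower bound.* Consider priors with $I\le2\ell/m^2$. Put $b=\delta/4$, and in (4) take $s=\ell^b$, $T=\ell^{3b}$ and $t=1$. Let $w=\ell^{2b}$, $\Omega^2=2(1-\varepsilon)\ell$ and $N=\lfloor\Omega T/(2\pi)\rfloor$. The assumption on $k$ gives $kN=o(\ell)$. Define
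$$\mathcal S(u)=\{j:|W_j''-u|\le T/2+2w\},\qquad e(x)=e^{2\pi i(x-U)/T},$$
and put $\mathcal S=\mathcal S(U)$ and $\zeta_j=e(\mu_j)$. Let $\langle\cdot\rangle$ denote the average over $|z|=1-4/(\varepsilon N)$, and set
$$H(z)=\prod_{j\in\mathcal S}|\zeta_j-z|^{2d},\qquad F(y)=\Big\langle H(z)\Big\{ka_z(y)-\sum_{j\in\mathcal S}R_z(y,\zeta_j)\Big\}\Big\rangle .$$

*Step 1: the mean of $F$.* The function $H$ is subharmonic and $H(0)=1$. Its circle averages are therefore at least one and are nondecreasing in the radius $\varrho$. Since $\varrho\,\partial_\varrho H=d\,H\sum_{j\in\mathcal S}\{1-P_z(\zeta_j)\}$, we get
$$\Big\langle H\sum_{j\in\mathcal S}P_z(\zeta_j)\Big\rangle\le|\mathcal S|\langle H\rangle .$$
By Lemma 5, the mean of $F$ is at least $\varepsilon k\langle H\rangle$ whenever $|\mathcal S|\le n_1=\lfloor(1-2\varepsilon)kN\rfloor$.

*Step 2: a lower bound at $\theta$.* For integers $n$ let $A_n=\{|\mathcal S|\le n\}$ and $M_n=E(1_{A_n}\langle H\rangle)$. Then $\Pr(A_n)\le M_n\le4^{dn}$. Take $n\le n_1$.

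On $A_n$, both $F$ and $\langle H\rangle$ have degree at most $d$ in each $\zeta_j$. They have at most $(2N+1)(2d+1)^n$ coefficients, each bounded by their supremum, which is at most $4^{dn}(6k+n)N$. A monomial $\prod\zeta_j^{l_j}$ has the conditionally unbiased estimator
$$\prod_{j\in\mathcal S}e(W_j')^{l_j}\exp\{(2\pi l_j\sigma/T)^2\},$$
whose modulus is at most $2^n$. Since $n=o(\ell)$, each coefficient of $y^l$ in $1_{A_n}F$ has a conditionally unbiased estimator bounded by $m^{o(1)}$. So does $1_{A_n}\langle H\rangle$.

The uniform term $V$ makes $E\{e(\theta)^l\}=0$ for $l\ne0$. Applying (6) at the frequencies $2\pi l/T$ for $0<|l|\le N$ gives
$$E[1_{A_n}F\{e(\theta)\}]\ge\varepsilon kM_n-m^{-\varepsilon/2}.\tag{10}$$

*Step 3: an upper bound at $\theta$.* By Lemma 5, $F\{e(\theta)\}\le0$ if $\mathcal I\subset\mathcal S$, and $F\le kN\langle H\rangle$ always. Let $B=\{|U-\theta|>T/2+w\}$.

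Given $(\theta,\mu,U,V,W'')$, the variable $\eta$ is normal with mean $s(U-V-\theta)/(1+s^2)$. On $B$, the event $|\eta|\ge\ell^b/2$ thus has conditional probability at least $1/2$. Applying (5) to its indicator gives
$$E(1_{A_n\cap B}\langle H\rangle)\le2e^{-\ell^{2b}/8}M_n+m^{-1/2}.\tag{11}$$

Given $(\theta,\mu,U)$, the events $\{j\in\mathcal S\}$ are independent. Outside $B$, the odds against $j\in\mathcal S$ are at most $2e^{-w^2/(4\sigma^2)}$ for each $j\in\mathcal I$. Adding $j$ to $\mathcal S$ multiplies $H$ by at least $N^{-2d}$. Summing over $j\in\mathcal I$ gives
$$E\{1_{A_n\setminus B}\,1(\mathcal I\not\subset\mathcal S)\langle H\rangle\}\le2kN^{2d}e^{-w^2/(4\sigma^2)}M_{n+1}.\tag{12}$$

*Step 4: iteration.* Since $M_n\le M_{n+1}$, (10)–(12) imply
$$M_n\le e^{-\ell^b}M_{n+1}+m^{-\varepsilon/3}\qquad(n\le n_1).$$
With $n_0=\lfloor(1-3\varepsilon)kN\rfloor$, it follows that
$$\Pr(A_{n_0})\le e^{-\ell^b(n_1-n_0)}4^{dn_1}+2m^{-\varepsilon/3}\to0.$$
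The set $\{u:|\mathcal S(u)|>n_0\}$ has measure at most
$$\frac{r(T+4w)}{n_0+1}\sim\frac{2\pi m}{(1-3\varepsilon)\Omega}.$$
Lemma 3 gives $I\ge\{(1-3\varepsilon)^2-o(1)\}\Omega^2/m^2$, and Lemma 1 completes the proof. ∎

### Appendix 4. Upper bounds in Theorems 1 & 2

We shall use a prior that sometimes has fewer than $k$ instruments. The next lemma shows that this is harmless if enough confounders have $\mu_j$ near $\theta$.

**Lemma 6.** *Fix $\sigma,C_0>0$ and $0<b\le1/6$, and put $\beta=\ell^{1+5b}$. Let $k\to\infty$ with $k=O(\ell)$. Let $P$ be a probability measure and $r_0$ an integer such that $r_0P\{0\}\ge(1+\varepsilon)k$ and $r_0P$ dominates $2\beta$ times Lebesgue measure on $[-2,2]$.*

*Let $|F|\le1$ on $\mathbb R^{r_0}$. Suppose that $F$ has nonnegative expectation under independent $N(\mu_j,\sigma^2)$ coordinates whenever at least $k$ of the $\mu_j$ vanish. Then, for large $m$, uniformly in $r_0$, $P$ and $F$,*
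$$\int F\,d(P*\phi_\sigma)^{\otimes r_0}\ge-m^{-C_0}.$$

*Proof.* We may symmetrize $F$. Write $\phi=\phi_\sigma$ and $n=r_0-k$. Since $r_0\ge8\beta$, we have $n\ge r_0/2$. Let $f(\mu_1,\ldots,\mu_n)\ge0$ be the expectation of $F$ when the other $k$ means vanish. For a complex measure $Q$ put $g(Q)=\int f\,dQ^{\otimes n}$, so that $|g(Q)|\le\|Q*\phi\|_1^n$. We will also use
$$1_{[-2,2]}*\phi\ge c\,\phi(\cdot-x)\qquad(|x|\le1),\tag{13}$$
which follows by pairing the shifts $x\pm y$ for $0\le y\le1$.

*Step 1: isolating $k$ observations.* Put $p_0=(1+\varepsilon)k/r_0$, $p_1=\ell^{1+b}/r_0$ and $P_v=(P-v\delta_0)/(1-v)$, where $\delta_0$ is the point mass at zero. By (13), $P*\phi\ge p_1\phi$.

Generate the sample by giving each observation a uniform label on $[0,1]$. Draw it from $\phi$ if its label is at most $p_1$, and from $P_{p_1}*\phi$ otherwise. Let $V_k$ be the $k$th smallest label. Given $V_k=v\le p_1$, there are $k$ draws from $\phi$ and $n$ independent draws from $P_v*\phi$. Hence
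$$\int F\,d(P*\phi)^{\otimes r_0}\ge E\{g(P_{V_k});V_k\le p_1\}-\Pr(V_k>p_1).\tag{14}$$
Chernoff's bound gives
$$\Pr(r_0V_k>x)\le e^{-cx}\qquad\{x\ge(1+\varepsilon)k\}.\tag{15}$$

For $v\le p_0$, $P_v$ is a probability measure. Let $P_*=P_{v_0}$ minimize $g(P_v)$ over $[0,p_0]$, and put $g_*=g(P_*)+m^{-C_0}$. We claim that
$$|g(P_v)|\le2g_*\exp(C\ell^{-b}r_0v)\qquad(p_0<v\le p_1).\tag{16}$$
Given this, (15) and $k\to\infty$ bound the right side of (14) below by
$$\{1-o(1)\}g(P_*)-o(1)g_*-e^{-c\ell^{1+b}}\ge-m^{-C_0}.$$
It remains to prove (16).

*Step 2: a crude bound and a smoothing kernel.* For complex measures $\nu$ define
$$\Psi(\nu)=e^{-\nu(\mathbb R)}g(P_*+\nu/n)/g_* .$$
The measure $nP_*$ dominates $\beta$ times Lebesgue measure on $[-2,2]$. If $\nu$ is supported in $[-1,1]$, then (13) and the inequality $|1+x|\le1+\operatorname{Re}x+|x|^2/2$ give
$$\|(P_*+\nu/n)*\phi\|_1\le1+\frac{\operatorname{Re}\nu(\mathbb R)}n+\frac{C\|\nu\|_1^2}{n\beta}.$$
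For such $\nu$ we conclude that
$$|\Psi(\nu+\nu')|\le e^{C\ell}\quad\text{if }\ \|\nu\|_1\le3\ell^{1+2b}\ \text{ and }\ \|\nu'*\phi\|_1\le1.\tag{17}$$

Let
$$\kappa_\lambda(x)=\frac{\cos\lambda x-\cos2\lambda x}{\pi\lambda x^2}\,e^{-\lambda x^2}\,1(|x|\le b/4).$$
For large $\lambda$,
$$\|\kappa_\lambda\|_1\le3,\qquad\|\kappa_\lambda\|_\infty\le\lambda,\qquad\|\kappa_\lambda*\phi-\phi\|_1\le e^{-c\lambda}.\tag{18}$$
The first factor is the de la Vallée Poussin kernel, which satisfies the first two bounds. Its Fourier transform lies in $[0,1]$ and equals one on $[-\lambda,\lambda]$. The other two factors change the transform by $O(e^{-c\lambda})$ on $[-\lambda/2,\lambda/2]$. Thus $\kappa_\lambda*\phi-\phi$ is uniformly $O(e^{-c\lambda})$. It also has Gaussian tails, which gives the third bound.

*Step 3: a recursion over scales.* Fix $1\le a\le3\ell^{1+b}$ and put $a_i=a\ell^{ib}$. Let $i_*$ be the first $i\ge0$ with $a_i\ge\ell^{1+b}$, so that $i_*\le1/b+2$. Let $\mathcal N_i$ be the class of real signed densities $\nu$ supported in $|x|\le(i+1)b/4$ with $\|\nu\|_1\le a_i$ and $\|\nu\|_\infty\le\ell^4$. For $i\le i_*$ these supports lie in $[-1,1]$. Put
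$$y_i=a_i^{-1}\sup_{\nu\in\mathcal N_i}\log^+|\Psi(\nu)|.$$
By (17), $y_{i_*}\le C\ell^{-b}$.

Take $i<i_*$ and $\nu\in\mathcal N_i$. Let $\lambda=\ell^{1+3b}/a_i\ge\ell^{2b}$, and for complex $t$ put
$$\nu_t=\kappa_\lambda*\nu+t(\nu-\kappa_\lambda*\nu).$$
The function $t\mapsto\Psi(\nu_t)$ is entire. By (17) and (18), its modulus is at most $e^{C\ell}$ on $|t|=e^{c\lambda}/a_i$. Hadamard's three circles theorem gives
$$\log^+|\Psi(\nu)|\le\sup_{|t|=\ell^{-4}}\log^+|\Psi(\nu_t)|+\frac{C\ell\log\ell}\lambda.\tag{19}$$

On the inner circle, $\|\nu_t\|_1\le4a_i$ and $\|\nu_t\|_\infty\le2\ell^{1+3b}$. Hence $x=d\nu_t/d(nP_*)$ satisfies $|x|\le2\ell^{-2b}$. Let $p=\ell^b/8$ and $\nu'=n(|1+x|^p-1)P_*$. Since $p\|x\|_\infty\to0$, we have $|\nu'|\le2p|\nu_t|$, and so $\nu'\in\mathcal N_{i+1}$. Taylor's theorem gives
$$|\nu'(\mathbb R)-p\operatorname{Re}\nu_t(\mathbb R)|\le Cp^2\|x\|_\infty\|\nu_t\|_1\le Ca_i.$$
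Because $f\ge0$, Hölder's inequality yields
$$|g(P_*+\nu_t/n)|\le g(P_*)^{1-1/p}\,g(P_*+\nu'/n)^{1/p}.$$
Therefore $|\Psi(\nu_t)|\le\{e^{Ca_i}\Psi(\nu')\}^{1/p}$. Together with (19), this shows that $y_i\le8y_{i+1}+C\ell^{-b}$. The number of steps is bounded, so $y_0\le C\ell^{-b}$.

*Step 4: point masses.* For $p_0<v\le p_1$, put $u=n(v-v_0)/(1-v_0)\le nv$ and $a=3r_0v$. Then $-u\kappa_{\ell^2}\in\mathcal N_0$. The function
$$t\mapsto\Psi\{-u\kappa_{\ell^2}+tu(\kappa_{\ell^2}-\delta_0)\}$$
is bounded by $e^{C\ell}$ on $|t|\le e^{c\ell^2}/a$. By Schwarz's lemma its values at $0$ and $1$ differ by at most one. Hence $|\Psi(-u\delta_0)|\le2\exp(Ca\ell^{-b})$.

Finally, $P_v=(P_*-u\delta_0/n)/(1-u/n)$, so
$$g(P_v)=g_*\,(1-u/n)^{-n}e^{-u}\,\Psi(-u\delta_0).$$
Since $u/n\le\ell^{-4b}$, we have $(1-u/n)^{-n}e^{-u}\le e^{u\ell^{-b}}$. This proves (16). ∎

*Proof of the upper bounds in Theorem 1(b), (c).* Let $\Lambda\asymp\rho^2\ell$ be the numerator in (3). Put
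$$\Omega^2=(1+\varepsilon)\Lambda,\quad h=2\pi/\Omega,\quad s=\ell/\rho,\quad T=\ell^3/\rho,\quad r_0=\lceil(1+4\varepsilon)kT/h\rceil .$$
Then $r_0\le\ell^4k$. Form $\lfloor r/r_0\rfloor$ blocks of $r_0$ covariates, and set $\mu_j=0$ for those left over. Let $L=\lfloor r/r_0\rfloor T\sim mh/(1+4\varepsilon)$. Divide $[0,L]$ into intervals of length $T$, one for each block.

*Step 1: the prior.* Let $\theta_0$ have density $(2/L)\sin^2(\pi x/L)$ on $[0,L]$, as in Bickel (1981). Its Fisher information is $4\pi^2/L^2$. Put $\theta=\theta_0+s\xi$, and let $B$ index the interval containing $\theta_0$. Give block $B$ the offset $x_B=\theta\bmod h$. Give the other blocks independent uniform offsets modulo $h$.

For block $i$, let $\mu_0$ be uniform on its interval extended by $2s\ell$ at each end. Let $\nu_i$ be the law of $\mu_0$ plus independent $N(0,s^2)$ noise. Given the offsets, draw the $\mu_j$ in block $i$ independently from
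$$P_i=\varepsilon\nu_i+(1-\varepsilon)\,\nu_i(\,\cdot\mid\mu\equiv x_i\bmod h).$$
Call this prior $\Pi$.

*Step 2: information about an offset.* Relative to the uniform law, the density of $N(a,\tau^2)$ modulo $h$ is
$$1+\sum_{l\ne0}e^{-l^2\Omega^2\tau^2/2}e^{il\Omega(x-a)}.\tag{20}$$
If $\Omega\tau\ge3$, it is within $3e^{-\Omega^2\tau^2/2}$ of one, and its derivative is at most $3\Omega e^{-\Omega^2\tau^2/2}$ in modulus.

Let $J_0$ be the largest Fisher information about an offset in the observations of its block. Suppose that $\Lambda<2\ell$. Then $\Omega^2\sigma^2\ge\log k\to\infty$. One observation in block $i$ has density
$$(\nu_i*\phi_\sigma)(w)\{\varepsilon+(1-\varepsilon)p(x\mid w)/p(x)\},$$
where $p$ denotes densities of $\mu_j\bmod h$ when $\mu_j\sim\nu_i$. Under that law, given $(\mu_0,W_j)$, the variable $\mu_j$ is normal with variance $\tau_1^2=\sigma^2s^2/(\sigma^2+s^2)$. Both $p(x\mid w)$ and $p(x)$ are therefore averages of (20) with this variance. Since $\Omega^2(\sigma^2-\tau_1^2)\to0$,
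$$J_0\le Cr_0\Omega^2e^{-\Omega^2\sigma^2}\qquad(\Lambda<2\ell).\tag{21}$$

Given $(\theta_0,Z)$, the effect $\theta$ is $N(\bar\theta,\tau^2)$, where $\tau^2=s^2/(1+s^2)$ and $\bar\theta=\tau^2Z+(1-\tau^2)\theta_0$. Let $q_{B,a}$ be the density of $W$ when $x_B$ is $N(a,\tau^2)$ modulo $h$ and the other offsets are uniform. Let $J$ be its largest Fisher information in $a$, and let $q_0$ be the density when all offsets are uniform.

Mixing gives $J\le J_0$. If $\Omega>4$, then (20) also gives
$$\frac{q_{B,a}}{q_0}=1+\sum_{l\ne0}e^{-l^2\Omega^2\tau^2/2}e^{-il\Omega a}\lambda_l\ge\frac12,\qquad\lambda_l=E_0(e^{il\Omega x_B}\mid W),$$
where $B$ is held fixed and $E_0$ refers to uniform offsets. By Lemma 2, $E_0|\lambda_l|^2\le\min(1,h^2J_0)$. As $\Omega^2(1-\tau^2)\to0$, differentiating the series yields
$$J\le C\Omega^2e^{-\Omega^2}\min(1,h^2J_0).\tag{22}$$

If $\Lambda=2\ell$, then (22) gives $J\le C\Omega^2m^{-2-2\varepsilon}$. Otherwise combine (21) with (22) when $\Omega>4$, and with $J\le J_0$ when $\Omega\le4$. This gives $J\le Cr_0\Omega^2(km^2)^{-1-\varepsilon}$. In every case
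$$J\le C\Omega^2\ell^4m^{-2-2\varepsilon}=o(L^{-2}).$$

*Step 3: the Bayes risk.* With $u=(\theta_0-Z)/(1+s^2)$, the score is
$$\partial_z\log f(Z,W)=E\{u+\tau^2\partial_a\log q_{B,a}(W)|_{a=\bar\theta}\mid Z,W\}.$$
The second term has $L^2$ norm at most $\sqrt J$. Also $\|E(u\mid Z)\|_2\le2\pi/L$, because $E(u\mid Z)$ is the score of $Z$.

For each $B$, the density $q_0$ is the average of $q_{B,a}$ over a period in $a$. By convexity and the triangle inequality, any two of the $q_{B,a}$ are within Hellinger distance $h\sqrt J$. Apply Lemma 2 conditionally on $Z$, with $\Xi=\theta_0$ and with $u$ truncated at $\pm\ell/s=\pm\rho$. This gives
$$\|E(u\mid Z,W)-E(u\mid Z)\|_2\le2\rho h\sqrt J+\rho e^{-\ell^2/4}=o(1/L).$$
Consequently
$$I(\Pi)\le\{1+o(1)\}\frac{4\pi^2}{L^2}\le\{(1+4\varepsilon)^3+o(1)\}\frac\Lambda{m^2}.\tag{23}$$

*Step 4: return to $\Theta_k$.* Call a quantity negligible if it is $O(m^{-C})$ for every $C$. Take an estimator with maximum risk $R\le1$ on $\Theta_k$, and project it onto $[Z-\ell,Z+\ell]$. The loss can increase only when $|Z-\theta|>\ell$, so the risk increases negligibly.

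Condition on $(\theta_0,\theta)$ with $|\theta-\theta_0|\le s\ell$; the complementary event has negligible probability. Let $\mathcal L(w)$ be the expected loss when the observations in block $B$ equal $w$, averaged over $Z$ and the other covariates. Then $0\le\mathcal L\le(\ell+1)^2$. Its expectation exceeds $R$ at most negligibly whenever $k$ of the means in block $B$ equal $\theta$.

The density of $\nu_B$ is $\{1+o(1)\}/T$ on $[\theta-2,\theta+2]$. Since $\Omega s\to\infty$, (20) gives
$$r_0P_B\{\theta\}=\{1-\varepsilon+o(1)\}\,r_0h/T\ge(1+\varepsilon)k.$$
By passing to subsequences, it suffices to treat two cases.

If $k/\ell\to\infty$, Chernoff's bound shows that block $B$ has fewer than $k$ instruments with negligible probability.

If $k=O(\ell)$, we are in part (b), so $\sigma$ is fixed. On $[\theta-2,\theta+2]$, the continuous part of $r_0P_B$ has density at least $\varepsilon k/(2h)\ge2\ell^{1+5b}$, where $b=\min(\delta,1)/6$. After translating $\theta$ to zero, Lemma 6 applies to $F=(R+m^{-C_0}-\mathcal L)/(\ell+1)^2$ for every $C_0$.

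In both cases the risk averaged over $\Pi$ exceeds $R$ at most negligibly. Hence $G$ exceeds $I(\Pi)$ at most negligibly. Under either set of hypotheses $\Lambda/m^2$ is bounded below by a power of $m^{-1}$, so (23) proves the upper bound in (3). ∎

*Proof of the upper bounds in Theorem 1(a) and Theorem 2.* Take $k=m$ and $r=m^2$. By Proposition 1(b), we can choose $\rho\ge1/2$ so close to one that the orthogonal design has $G\ge I_m-m^{-3}$. Theorem 1(c) then gives $I_m\le\{2+o(1)\}\ell/m^2$. Proposition 1(a) extends this bound to every design and every $k$. The lower bound in Appendix 2 holds along every sequence of designs, so the error in Theorem 2 can be taken to depend on $m$ alone. ∎
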